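\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\load}{\mathrm{load}}

\title{Randomized Connected Components Take $\Theta(\log\log n)$ Rounds\\ in the Broadcast Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many large-scale algorithms for connected components let every vertex emit one short label per round. The broadcast congested clique isolates this restriction: each vertex knows its neighbors and, in each round, publishes one message of $\Oh(\log n)$ bits. The best known algorithm in this model takes $\Oh(\log n/\log\log n)$ rounds, and no superconstant lower bound was known for randomized algorithms.

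We show that the randomized round complexity of computing connected components in this model is $\Theta(\log\log n)$. Our algorithm finds a spanning forest of any graph with high probability. It is based on a two-hop labeling rule in which the second minimum is replaced by an order statistic. The lower bound holds for all public-coin protocols that compute the components or a spanning forest with probability $2/3$, even with messages of $\log^{2-\varepsilon} n$ bits for any fixed $\varepsilon>0$.
\end{abstract}

\section{Introduction}

Practical algorithms for connected components tend to be very simple. In the LocalContraction algorithm of Łącki, Mirrokni and Włodarczyk~\cite{LMW}, each vertex takes the smallest random hash within two hops as its label, and vertices with equal labels are merged. A variant of this algorithm converges in $\Oh(\log\log n)$ rounds on a class of random graphs. On a path it needs $\Omega(\log n)$ rounds, because it only merges nearby vertices.

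That obstacle disappears if the messages of all vertices are collected in one place, where a chain of merges of any length can be resolved at once. What remains is a bottleneck of information: a vertex may have many edges, but it can report only one word per round. This is the \emph{broadcast congested clique}~\cite{DKO}, also known as the shared blackboard model or multi-round distributed sketching. Borůvka's algorithm runs in $\Oh(\log n)$ rounds in this model, and Jurdziński and Nowicki~\cite{JN} improved this to $\Oh(\log n/\log\log n)$. Two gaps have remained.
\begin{itemize}
\item Doubly exponential convergence was not known for general graphs. In other parallel models it comes from giving more memory or bandwidth to each surviving cluster. Here a vertex cannot borrow bandwidth, since others do not know its edges.
\item Nothing ruled out a constant number of rounds. Each edge is seen by both endpoints, so messages can cancel each other, and with $\Oh(\log^3 n)$-bit messages a single round is enough~\cite{AGM}.
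\end{itemize}
In this paper we close both gaps.

\subsection{Our contributions}

We prove that $\Theta(\log\log n)$ rounds are necessary and sufficient for randomized algorithms.
\begin{itemize}
\item With $\Oh(\log n)$-bit messages, all vertices can learn a spanning forest of any graph in $\Oh(\log\log n)$ rounds with high probability (Theorem~\ref{thm:upper}). The algorithm uses private coins and polynomial local computation.
\item An $r$-round public-coin protocol with messages of $b\ge\log n$ bits that computes the components with probability $2/3$ must have $b\ge 2^{-\Oh(r)}\log^2 n$ (Theorem~\ref{thm:lower}).
\end{itemize}
Hence the complexity is $\Theta(\log\log n)$ whenever $\log n\le b\le\log^{2-\varepsilon}n$ for a fixed $\varepsilon>0$.

The algorithm measures progress by the maximum out-degree $\alpha$ of an orientation of the unresolved edges. As in LocalContraction, labels travel two hops. In the first hop a vertex takes the smallest label it sees. In the second it takes the $\gamma$-th smallest, where $\gamma$ is roughly $\alpha^{2/3}$. Comparing the two labels across an edge either shows that the edge is redundant or tells us how to reorient it. The out-degree drops to $\Oh(\alpha^{2/3}\log n)$ in a constant number of rounds.

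For the lower bound we attach a gadget to every vertex of a hard instance. The gadget does not destroy the information in that vertex's first message, but it keeps the information unreadable until the second round is over. This lets us merge two rounds into one at a constant-factor cost in message length.

Our lower bound is for computing the components or a spanning forest. We do not prove it for the one-bit question of whether the graph is connected.

\subsection{Related work}

The algorithm of~\cite{JN} is deterministic, and we know of no faster randomized one with $\Oh(\log n)$-bit messages; see~\cite{RT} for a recent account. Montealegre and Todinca~\cite{MT} gave a deterministic $r$-round algorithm with $\Oh(n^{1/r}\log n)$-bit messages. Pai and Pemmaraju~\cite{PP} proved $\Omega(\log n)$ round lower bounds for one-bit messages, which become constant for $\log n$ bits. For one round, Nelson and Yu~\cite{NY} and Yu~\cite{Yu} showed that the $\Oh(\log^3 n)$ bits of~\cite{AGM} are optimal for spanning forest and connectivity, respectively. Assadi, Kol and Zhang~\cite{AKZ} proved $\Omega(\log\log n)$ round lower bounds in this model for maximal independent set and matching. Their bounds hold for all polylogarithmic message lengths, a range in which connectivity can be solved in one round.

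If a vertex may send different messages to different recipients, $\Oh(1)$ rounds suffice~\cite{JNmst}. In the massively parallel model with strongly sublinear memory per machine, graphs of diameter $D$ take $\Oh(\log D+\log\log n)$ rounds~\cite{BDELM}, improving on~\cite{ASSWZ}. These algorithms move many edges of one vertex in a single round. We claim no new bounds in those models.

We use several known ideas. Sampling edges to make other edges redundant goes back to Karger, Klein and Tarjan~\cite{KKT}; see also~\cite{HKTZZ}. Our last step is a shattering argument in the style of~\cite{BEPS}. In the lower bound, hiding edges among private leaves at an unknown scale comes from~\cite{NY}, and asking which of two sets these edges enter comes from~\cite{Yu}. Sharing a few vertices among many independent instances follows~\cite{AKZ}. We also use rejection sampling for communication~\cite{HJMR}, and a comparison with an erasure channel that is familiar from strong data processing inequalities~\cite{PW}.

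\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and the model. Section~\ref{sec:algos} describes the two kinds of phases that the algorithm uses, and Section~\ref{sec:main} analyzes one phase of each kind. Section~\ref{sec:conv} combines them into the upper bound. Section~\ref{sec:lb}, which can be read independently, proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

The input is a simple undirected graph $G$ on the vertex set $[n]$, where $n$ is sufficiently large. An event holds \emph{with high probability} if it fails with probability at most $n^{-c}$, for an arbitrary constant $c$ fixed in advance. We write $\log$ for $\log_2$.

We write $\law(A)$ for the law of a random variable and $\|P-Q\|$ for total variation distance. Entropy $\mathrm H$, mutual information $I$ and divergence $\KL$ are measured in nats, so a $b$-bit string has entropy at most $b$. Pinsker's inequality $\KL(P\,\|\,Q)\ge 2\|P-Q\|^2$ implies
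\begin{equation}\label{eq:pinsker}
\E\,\|\law(B\mid A,C)-\law(B\mid C)\|\le\sqrt{I(A;B\mid C)}.
\end{equation}
If $A_1,\dots,A_t$ are independent given $C$, the chain rule gives
\begin{equation}\label{eq:chain}
\sum_i I(A_i;B\mid C)\le \mathrm H(B).
\end{equation}

\subsection{Broadcast Congested Clique Model}

Each vertex knows $n$, its own identifier and the identifiers of its neighbors. In each round all vertices simultaneously broadcast $b$ bits, which everyone receives. We call $b$ the \emph{bandwidth}. The standard model has $b=\Theta(\log n)$. Local computation is unrestricted.

A protocol \emph{computes the components} if every vertex outputs a label from $[n]$ so that two labels agree exactly when the vertices are connected. It \emph{computes a spanning forest} if every vertex outputs its incident edges in a common spanning forest. It \emph{publishes} the components if its output is the partition into components and is a function of the transcript and the public coins.

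For $b\ge\log n$, either of the first two outputs can be turned into the third in $\Oh(1)$ more rounds. Labels are simply broadcast. For a forest, each vertex broadcasts its forest degree and the sum of the identifiers of its forest neighbors, and the forest is recovered by repeatedly removing leaves~\cite{Becker}.

\section{Our algorithms}\label{sec:algos}

A vertex \emph{announces} an incident edge by broadcasting its other endpoint. We maintain a set of \emph{live} edges. Each live edge is directed away from one endpoint, its \emph{owner}, and both endpoints know its status and direction. Initially all edges are live and owned by their smaller endpoint.

A live edge is deleted only if its endpoints are joined by a path of announced edges, that is, if it becomes a loop when the announced edges are contracted. Thus, once no live edge remains, the announced edges contain a spanning forest of $G$. Neighbors and degrees below refer to live edges. Let $\lambda=\lceil(c+3)\ln n\rceil$.

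\paragraph{QuantileContraction}
A phase takes integers $1\le\beta\le\alpha$, where $\alpha$ bounds all out-degrees. Let $\gamma=6\lambda\beta^2$.
\begin{enumerate}
\item Each vertex independently becomes a \emph{hub} with probability $\beta/\alpha$ and broadcasts the outcome.
\item Each vertex with at most $2\beta$ hub out-neighbors picks at most one of them as its \emph{source}, each with probability exactly $1/(2\beta)$. If it has a source, it picks an independent uniformly random hub out-neighbor as its \emph{target} and announces both edges. This creates a directed \emph{link} from the source to the target. For a hub $a$, let $\ell(a)$ be the smallest hub from which $a$ is reachable along zero or more links.
\item Each vertex $u$ lets $\ell_1(u)$ be the smallest value of $\ell$ among its hub out-neighbors, and announces an edge attaining it. If it has no hub out-neighbor, then $\ell_1(u)=\infty$.
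\item Each vertex $w$ lets $\ell_2(w)$ be the $\gamma$-th smallest value of $\ell_1$ among its in-neighbors, counted with multiplicity, or $\infty$ if it has fewer than $\gamma$ in-neighbors. If this value is finite, $w$ announces an edge attaining it.
\item A live edge $u\to w$ is deleted if $\ell_1(u)=\ell_2(w)<\infty$, \emph{reversed} if $\ell_1(u)<\ell_2(w)$, and \emph{kept} otherwise.
\end{enumerate}
All labels can be read from the broadcasts. Both endpoints of a deleted edge are joined by announced edges to the hub $\ell_1(u)$, so the deletion is valid.

\paragraph{RateSampling}
This procedure is used when all degrees are at most $\Delta$. Each live edge $e$ has a positive \emph{rate} $r(e)$, known to both endpoints and initially equal to $1/\Delta$. The rates of the edges owned by a vertex always sum to at most $1$. Let $q=32$. A phase has three steps.
\begin{enumerate}
\item Each vertex draws and announces $2q$ independent samples. A sample equals an owned edge $e$ with probability $r(e)$, and is empty with the remaining probability. The first $q$ samples are \emph{forward} and create links from the owner to the other endpoint. The others are \emph{backward} and create links in the opposite direction. Let $\ell(v)$ be the smallest vertex from which $v$ is reachable along zero or more links.
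\item Edges whose endpoints have equal labels are deleted. Every other live edge is given to the endpoint with the larger label. Let $\load(v)$ be the total rate of the edges that $v$ now owns.
\item If $\load(v)>0$, then $v$ broadcasts $k=\lceil\log\load(v)\rceil$, and the rates of the edges it owns are divided by $2^k$.
\end{enumerate}
Rates never exceed $1$, and they decrease by a factor of at most $2\Delta$ per phase. So for $\Oh(\log n)$ phases the integers $k$ fit in a message. In both procedures links are created afresh in each phase, and a phase takes $\Oh(1)$ rounds.

\section{Main properties of the algorithms}\label{sec:main}

In QuantileContraction, fewer than $\gamma$ edges are reversed at each vertex, by the definition of $\ell_2$. The work lies in bounding the kept edges. Roughly, a vertex with $\gamma$ in-neighbors of small label would receive a small label if it were a hub. So a vertex with many such out-neighbors sees a hub of small label. To make this precise, we expose whether a vertex is a hub only when the answer is needed.

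\begin{lemma}\label{lem:quantile}
Suppose that $\beta\ge3\lambda$ or $\beta=\alpha$. With probability at least $1-3ne^{-\lambda}$, after a phase of QuantileContraction all out-degrees are at most $\gamma+\lambda\alpha/\beta$ and, if $\beta=\alpha$, all degrees are at most $\alpha+\gamma$.
\end{lemma}

\begin{proof}
Call the hub set \emph{regular} if no vertex has more than $2\beta$ hub out-neighbors. This always holds if $\beta=\alpha$. Otherwise, by the Chernoff bound, it fails with probability at most $ne^{-\beta/3}\le ne^{-\lambda}$.

We define an exploration for every hub set, regular or not. Give each vertex $u$ an independent uniform \emph{ticket} in $[2\beta]$ and an independent random ordering of its out-neighbors. To \emph{probe} a vertex is to look up whether it is a hub. Stage $i=1,\dots,n$ begins by probing $i$. Then, as long as some probed hub is unprocessed, we process it by \emph{calling} each of its in-neighbors in turn. A vertex \emph{fires} when the number of calls it has received reaches its ticket. It then probes its out-neighbors in its random order and stops at the first hub. The hub that made this call is its source, and the hub it stops at is its target.

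For a fixed regular hub set, the resulting links have the same law as in the algorithm. To see this, explore the algorithm's links in the same way, asking at each call whether the calling hub is the source. After $j-1$ negative answers at a vertex, the next is positive with probability $1/(2\beta-j+1)$, exactly as with a ticket. In both processes the target is uniform, and every hub is eventually processed. We may therefore analyze the exploration.

A hub $a$ is first probed in stage $\ell(a)$. Hence a vertex $u$ with $\ell_1(u)<\infty$ receives its first call in stage $\ell_1(u)$. Consider two properties.
\begin{enumerate}
\item[(a)] For every $u$, at most $\lambda\alpha/\beta$ out-neighbors of $u$ are probed before any hub out-neighbor of $u$ is probed. If $u$ has no hub out-neighbor, all its out-neighbors count.
\item[(b)] Every $w$ with $\ell_2(w)<\infty$ is probed by the end of stage $\ell_2(w)$.
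\end{enumerate}
For (a) we do not condition on the hub set. The exploration never uses the status of an unprobed vertex, so each newly probed vertex is a hub with probability $\beta/\alpha$, independently of the past. Thus (a) fails at a given $u$ with probability at most $e^{-\lambda}$.

For (b) we fix a regular hub set. The ticket and ordering of a vertex are unused before its first call. When an in-neighbor of $w$ is first called, it fires with probability $1/(2\beta)$. If it fires, it probes $w$ with probability at least $1/(2\beta+1)$, since it is enough that $w$ precede all other hubs in its ordering. The product is at least $1/(6\beta^2)$. So the probability that $\gamma$ in-neighbors of $w$ are called without $w$ being probed is at most $e^{-\gamma/(6\beta^2)}=e^{-\lambda}$. At least $\gamma$ of them have been called by the end of stage $\ell_2(w)$, which gives (b) at $w$.

With probability at least $1-3ne^{-\lambda}$, the hub set is regular and both properties hold. Let $u\to w$ be a kept edge. Then either $\ell_1(u)=\infty$, or $\ell_2(w)<\ell_1(u)$ and by (b) the vertex $w$ is probed before stage $\ell_1(u)$. In both cases $w$ is counted in (a). So $u$ keeps at most $\lambda\alpha/\beta$ edges, and it gains fewer than $\gamma$ reversed ones.

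If $\beta=\alpha$, every vertex is a hub, so no vertex is counted in (a) and no edge is kept. Each vertex is then incident to at most $\alpha$ of its former out-edges and fewer than $\gamma$ of its former in-edges.
\end{proof}

For RateSampling we show that loads are typically small, so that rates typically grow. We need this jointly for any set of vertices.

\begin{lemma}\label{lem:load}
For any state before a phase of RateSampling and any set $S$ of vertices,
\[
\E\exp\Big(\frac q2\sum_{y\in S}\load(y)\Big)\le2^{|S|}.
\]
\end{lemma}

\begin{proof}
Again we explore in stages. Stage $i$ marks $i$ as reached, if it is not reached yet, and then processes reached vertices until none is unprocessed. Processing $u$ consists of the following \emph{trials}.

First we reveal the forward samples of $u$ one at a time, marking their endpoints as reached. The \emph{mass} of such a trial is the total rate of the out-edges of $u$ that lead to currently unreached vertices of $S$. Next, for each edge $y\to u$ and each $j\in[q]$, provided $y$ is still unreached, we ask whether the $j$-th backward sample of $y$ is this edge. If so, we mark $y$ as reached. The mass of this trial is $r(yu)$ if $y\in S$, and $0$ otherwise.

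Given the past, a trial of mass $R$ reaches a new vertex of $S$ with probability at least $R$. For a forward sample this holds because the sample is fresh. For a backward sample it holds because all earlier questions about that sample had negative answers. Let $R^*$ be the total mass of the trials so far, and let $K$ be the number of them that reached a new vertex of $S$. Since $e^{R/2}(1-R/2)\le1$, the quantity $e^{R^*/2}\,2^{-K}$ is a supermartingale. As $K\le|S|$, at the end we have $\E\,e^{R^*/2}\le2^{|S|}$.

Each vertex $v$ is reached in stage $\ell(v)$. If $uy$ is a live edge with $y\in S$ and $\ell(u)<\ell(y)$, then $y$ stays unreached while $u$ is processed. The edge therefore contributes $q\,r(uy)$ to $R^*$, whatever its direction. Hence $R^*\ge q\sum_{y\in S}\load(y)$.
\end{proof}

\section{$\Oh(\log\log n)$ round convergence in all graphs}\label{sec:conv}

QuantileContraction brings the degrees down to polylogarithmic size. From there, a few phases of RateSampling leave only small components.

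\begin{lemma}\label{lem:shatter}
Suppose that all degrees are at most $\Delta$, and let $T=\lceil\log(2e^2\Delta^3)\rceil$. With probability at least $1-n^2e^{-\lambda}$, after $T$ phases of RateSampling every component of the live graph has at most $2\lambda(\Delta+1)$ vertices.
\end{lemma}

\begin{proof}
Fix a matching of $\lambda$ initially live edges, and let $S$ be its set of endpoints. Let $\Phi$ be the product of the inverse rates of these edges if all of them are live, and $0$ otherwise. Initially $\Phi=\Delta^\lambda$. In a phase, the inverse rate of an edge with new owner $y$ is multiplied by at most
\[
2\,\load(y)\le\frac4q\exp\Big(\frac q2\load(y)\Big).
\]
The owners are distinct vertices of $S$. By Lemma~\ref{lem:load}, a phase multiplies $\Phi$ in expectation by at most $(4/q)^\lambda\,2^{2\lambda}=2^{-\lambda}$. If the whole matching survives, then $\Phi\ge1$. So it survives $T$ phases with probability at most $(\Delta2^{-T})^\lambda$.

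Call two initially live edges \emph{close} if they have equal or adjacent endpoints. An edge is close to at most $2\Delta^2$ others. In a graph of maximum degree $d$, at most $(ed)^s$ connected sets of size $s$ contain a given node. Thus at most $n^2(2e\Delta^2)^\lambda$ matchings of size $\lambda$ are connected under closeness. By the choice of $T$, one of them survives with probability at most $n^2e^{-\lambda}$.

Assume that none survives. In a component of the final live graph, grow a matching from one edge by repeatedly adding a disjoint edge that has an endpoint adjacent to a matched vertex. This stops with fewer than $\lambda$ edges. At that point, every unmatched neighbor of a matched vertex has only matched neighbors. So the component consists of the matched vertices and their neighbors.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a private-coin algorithm with bandwidth $\Oh(\log n)$ and polynomial local computation that runs in $\Oh(\log\log n)$ rounds, after which with high probability all vertices know a common spanning forest of $G$.
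\end{theorem}

\begin{proof}
Start with $\alpha=n$. While $\alpha>(25\lambda)^6$, run QuantileContraction with $\beta=\lceil\alpha^{1/3}\rceil\ge3\lambda$. By Lemma~\ref{lem:quantile}, the out-degrees become at most $25\lambda\alpha^{2/3}\le\alpha^{5/6}$, so we may replace $\alpha$ by $\lfloor\alpha^{5/6}\rfloor$. This loop has $\Oh(\log\log n)$ phases.

Next, run one phase with $\beta=\alpha$. All degrees are now at most $\Delta=\alpha+6\lambda\alpha^2=\Oh(\log^{13}n)$. By Lemma~\ref{lem:shatter}, after $\Oh(\log\log n)$ phases of RateSampling each component of the live graph has $\Oh(\log^{14}n)$ vertices.

Finally, run Borůvka's algorithm on the live graph, starting from singleton fragments. In each round, every vertex with a live edge leaving its fragment announces one such edge, and fragments are merged along these edges. The number of fragments in each unfinished component at least halves. So after $\Oh(\log\log n)$ rounds all live edges can be deleted. Every vertex then extracts the same forest from the announced edges. The total failure probability is $\Oh(n^2e^{-\lambda})\le n^{-c}$.
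\end{proof}

\section{Lower bounds}\label{sec:lb}

Given a distribution $\mu$ of graphs on $[N]$, we build a distribution $\mu^+$ on polynomially more vertices that needs one more round.

It is not enough to hide the edges of a vertex $v$ among many pendant leaves. The leaves would announce themselves, and their contribution could be subtracted from a linear sketch sent by $v$. We instead attach $v$ to high-degree \emph{ports}. To isolate the contribution of $v$ to the ports' messages, one has to know who else is attached to them. These other neighbors are \emph{decoys}, and we arrange that in one round a decoy usually cannot say whether it is attached to the ports at all.

Throughout, $N$ is sufficiently large and $\log N\le b\le c_0\log^2N$ for a small absolute constant $c_0>0$. In particular $b\le N$. We set
\[
\theta=\frac1N,\quad \rho=\frac{1-2\theta}{2-2\theta}\in\Big[\frac14,\frac12\Big],\quad L=\lfloor\log N\rfloor,
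\]
\[
m=N^9,\quad t=N^{22},\quad B=N^{36},\quad p=N^{120},\quad n=N^{400}.
\]

\paragraph{The distribution $\mu^+$}
All random choices below are independent.
\begin{enumerate}
\item \emph{Types.} For each $g\in[t]$, choose a uniform scale $j\in\{0,\dots,L-1\}$. Put each position $i\in[m]$ into a set $J_g$ with probability $\rho^j$. Split $J_g$ into $H_g$ and $D_g$ by fair coins.
\item \emph{Vertices.} There is one \emph{sink} $(g,i)$ for each $g\in[t]$ and $i\in D_g$. There are $B$ \emph{blocks}, each with $N$ \emph{core} vertices. Every core vertex has $t$ private \emph{gadgets}. Gadget $g$ contains one port for each $i\in H_g$ and $p$ decoys. Each decoy has its own \emph{leaf} for every $i\notin J_g$. Thus each position gives a decoy one potential neighbor: a leaf, a port or a sink.
\item \emph{Identifiers.} Each of these vertices gets a uniform identifier in $[n]$.
\item \emph{Edges.} The core vertices of each block induce a sample of $\mu$. A core vertex is joined to each of its ports with probability $2\theta$. A decoy in gadget $g$ is joined to each of its leaves with probability $\theta$, and chooses a \emph{side} by a fair coin. On side $1$ it is joined to each port of its gadget with probability $2\theta$. On side $0$ it is joined to each sink $(g,i)$ with probability $2\theta$.
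\end{enumerate}
There are $\Oh(N^{188})$ vertices, so the identifiers are distinct except with probability $\Oh(N^{-24})$. We obtain $\mu^+$ by conditioning on this event and making the unused identifiers isolated vertices. No decoy is adjacent to both a port and a sink. Hence two core vertices of a block are connected in the whole graph exactly when they are connected in the block's sample of $\mu$.

Fix a deterministic protocol of bandwidth $b$ on $[n]$. The first message of a vertex is a function of its identifier and the set of identifiers of its neighbors. Extend this function arbitrarily to all subsets of $[n]$. We can then analyze the first round with fully independent identifiers, and we account for collisions at the end. The types and identifiers form the \emph{layout}. Unless stated otherwise, laws are taken for a fixed layout, and expectations of distances between them also average over the layout.

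For the next three lemmas, fix a core vertex $v$. Let $z_g\subseteq H_g$ be the set of ports of its $g$-th gadget that are joined to $v$. For a decoy $u\in[p]$ of this gadget, let $Y_u$ consist of its first message and the set of its adjacent leaves. Let $A$ be the tuple of first messages of the ports. The \emph{view} $\Gamma_g=(Y_1,\dots,Y_p,A)$ determines all first messages in the gadget.

For the analysis only, give the gadget a \emph{phantom} decoy, numbered $0$. It has the identifier of $v$, and its leaves have fresh independent identifiers, which we append to the layout. Let
\[
\tau_g=\|\law(Y_0\mid\text{side }1)-\law(Y_0\mid\text{side }0)\|.
\]
The next lemma says that revealing the side costs about $\log N$ bits for each of the $L$ scales.

\begin{lemma}\label{lem:side}
For every value of the identifier of $v$, we have $\E\,\tau_g\le1/100$.
\end{lemma}

\begin{proof}
Fix also the identifiers of the phantom's $m$ potential neighbors, listed by position. They are independent of the types, which remain random in this proof. The phantom's message $M$ is now a function of its adjacency vector $x\in\{0,1\}^m$.

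We generate the types and $x$ on side $1$ as follows. Let the $x_i$ be independent with mean $\theta$. Independently, let $J^0=[m]$, and let $J^{j+1}$ contain each element of $J^j$ with probability $\rho$. At scale $j$ put $J_g=J^j$. For $i\in J^j$, let $y_i={?}$ if $i\in J^{j+1}$, and $y_i=x_i$ otherwise. Let $\chi_i=1$ if $y_i\ne0$, and $\chi_i=0$ otherwise. Put $H_g=\{i:\chi_i=1\}$. Then $\chi_i$ has mean $\rho+(1-\rho)\theta=1/2$. Moreover, $x_i$ has mean $2\theta$ given $\chi_i=1$, and is zero given $\chi_i=0$. So this is the correct joint law.

We first show that if $U$ is independent of $\chi_i$ given $x_i$, then
\begin{equation}\label{eq:sdpi}
I(\chi_i;U)\le\frac{16}{\ln N}\,I(x_i;U).
\end{equation}
Let $a=\Pr[x_i=1\mid U]$. The conditional mean of $\chi_i$ differs from $1/2$ by at most $|a-\theta|$, so its law has divergence at most $4(a-\theta)^2$ from a fair coin. It remains to check that the binary divergence satisfies $\KL(a\,\|\,\theta)\ge(a-\theta)^2(\ln N)/4$. For $a\le\sqrt\theta$ this holds because its second derivative in $a$ is at least $\sqrt N$ on $(0,\sqrt\theta]$. For $a>\sqrt\theta$ it follows from $\KL(a\,\|\,\theta)\ge a\ln(a/\theta)-a\ge a(\ln N)/4$.

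Now fix $j$, and condition on $J^j$ and on the coordinates of $x$ outside $J^j$. The triples $(x_i,y_i,\chi_i)$ for $i\in J^j$ are independent, and $\chi_i$ is a function of $y_i$. Therefore
\begin{align*}
I(\chi;M)&=\sum_iI(\chi_i;M,\chi_{<i})\le\sum_iI(\chi_i;M,y_{<i})
\le\frac{16}{\ln N}\sum_iI(x_i;M,y_{<i})\\
&=\frac{16}{(1-\rho)\ln N}\sum_iI(y_i;M,y_{<i})\le\frac{32}{\ln N}\,I(y;M).
\end{align*}
The second line uses that $y_i$ is $x_i$ erased independently with probability $\rho$.

Let $h_j$ be the entropy of $M$ given $J^j$ and the coordinates outside $J^j$. Averaged over the conditioning, $I(y;M)$ equals $h_j-h_{j+1}$, and these differences sum to at most $b$. The coordinates outside $J^j$ are independent of $\chi$ given $J^j$. So for a uniform scale,
\[
I(\chi;Y_0\mid j,J_g)\le\frac{32\,b}{L\ln N}.
\]
Let $P_\chi$ be the law of $Y_0$ on side $1$ given the types, and let $\bar P$ be its average over $\chi$. The law on side $0$ is $P_{1-\chi}$, and $1-\chi$ has the same law as $\chi$. By~\eqref{eq:pinsker},
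\[
\E\,\tau_g\le2\,\E\|P_\chi-\bar P\|\le2\sqrt{32\,b/(L\ln N)}.
\]
This is at most $1/100$ if $c_0$ is small enough.
\end{proof}

Let $Q_z=\law(\Gamma_g\mid z_g=z)$, and call $z$ \emph{invisible} in gadget $g$ if $\|Q_z-Q_\emptyset\|\le N^{-27}$. Call the gadget \emph{good} if $|H_g|\ge N^6$ and $z_g$ is invisible with probability at least $4/5$. Goodness depends only on the layout.

\begin{lemma}\label{lem:good}
With probability $1-\Oh(N^{-6})$, at least $t/2$ gadgets of $v$ are good.
\end{lemma}

\begin{proof}
In gadget $g$, let the phantom take the place of $v$, choosing a side and edges like any decoy. Let $Z_u$ be the set of ports joined to decoy $u$. The phantom has the identifier of $v$, so the law of $\Gamma_g$ given $Z_0=z$ and $Y_0$ is $Q_z$.

The sets $Z_0,\dots,Z_p$ are independent given $Y=(Y_0,\dots,Y_p)$, and $A$ has at most $bm$ bits. The $p+1$ decoys are exchangeable in a random layout. So~\eqref{eq:chain} gives $\E\,I(Z_0;A\mid Y)\le bm/p\le N^{-110}$. Also $I(Z_0;A\mid Y)=I(Z_0;\Gamma_g\mid Y_0)$, since the other decoys are independent of the phantom. For a fixed layout, let $\kappa_g$ be the mean of $\|Q_{Z_0}-\law(\Gamma_g\mid Y_0)\|$. By~\eqref{eq:pinsker} and Jensen's inequality, $\E\,\kappa_g\le N^{-55}$.

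Conditioned on either side, this distance has mean at most $2\kappa_g$. Couple a sample $(z,y)$ of $(Z_0,Y_0)$ on side $1$ with a sample $(\emptyset,y')$ on side $0$ so that $y\ne y'$ with probability $\tau_g$. The triangle inequality through $\law(\Gamma_g\mid Y_0=y)$ shows that $\|Q_z-Q_\emptyset\|\cdot\mathbf 1[y=y']$ has mean at most $4\kappa_g$. Since $z$ has the law of $z_g$, the set $z_g$ is invisible with probability at least $1-\tau_g-4N^{27}\kappa_g$.

By Markov's inequality and a union bound over $g$, we have $4N^{27}\kappa_g\le1/10$ for all $g$ except with probability $40N^{-6}$. At every scale $|H_g|$ is binomial with mean at least $m4^{-L}/2\ge N^7/2$. So all these sizes are at least $N^6$ except with exponentially small probability. Finally, given the identifier of $v$, the variables $\tau_g$ are independent, and by Lemma~\ref{lem:side} each is at most $1/10$ with probability at least $9/10$. The Chernoff bound completes the proof.
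\end{proof}

Let $M_v$ be the first message of $v$, and let $\Pi_v=(\Gamma_1,\dots,\Gamma_t,M_v)$. For a set $X$ of other core vertices in its block, let $P_{v,X}$ be the law of $\Pi_v$ when $X$ is the set of core neighbors of $v$. The invisible edges now mask $X$.

\begin{lemma}\label{lem:opaque}
For every fixed $X$, we have $\E\,\|P_{v,X}-P_{v,\emptyset}\|=\Oh(N^{-4})$.
\end{lemma}

\begin{proof}
Let $o_g=*$ if $z_g$ is invisible, and $o_g=z_g$ otherwise. Write $o=(o_1,\dots,o_t)$. Drawing $\Gamma_g$ from $Q_\emptyset$ whenever $o_g=*$ changes the law of $\Pi_v$ by at most $tN^{-27}=N^{-5}$. After this change, the views are generated from $o$ alone. So it suffices to prove that adding one core neighbor changes the law of $(o,M_v)$ by $\Oh(N^{-5})$ in expectation.

Fix a set $X'$ of core neighbors and another core vertex $w\notin X'\cup\{v\}$. Let $M^0$ and $M^1$ be the messages of $v$ with core neighbors $X'$ and $X'\cup\{w\}$, respectively. Put $R_k=\law(M^k\mid o)$ for $k\in\{0,1\}$, and $\xi=N^{-5}$. We must show that $\E\|R_0-R_1\|=\Oh(\xi)$.

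Let $s_{g,k}$ be the mean of $\|\law(M^k\mid o,z_g)-R_k\|$ given the layout and $o$. The sets $z_g$ are independent given $o$, and the gadgets are exchangeable in a random layout. By~\eqref{eq:pinsker} and~\eqref{eq:chain}, $\E\,s_{g,k}\le\sqrt{b/t}\le\xi^2$. Hence
\begin{equation}\label{eq:spread}
\Pr[s_{g,k}>\xi/100]\le100\,\xi.
\end{equation}

Fix $g$, the layout, and all $o_{g'}$ with $g'\ne g$. Let $K$ consist of $w$ and the ports of gadget $g$. For $y\subseteq K$, let $F(y)$ be the law of the message of $v$ when its neighbors in $K$ are $y$, its other core neighbors are $X'$, and each other $z_{g'}$ is drawn given $o_{g'}$. Let $y,y'$ be independent subsets of $K$ that contain each element independently with probability $2\theta$. Let $\mathcal E$ be the event $\|F(y)-F(y')\|\le2\xi$. Call $i\in K$ \emph{influential} if
\[
I\big(\mathbf 1[\mathcal E]\,;\ \mathbf 1[i\in y],\mathbf 1[i\in y']\big)\ge\theta/40.
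\]
By~\eqref{eq:chain}, at most $40/\theta$ elements are influential. The identifiers in $K$ are independent and identically distributed, and the other gadgets and their values $o_{g'}$ do not depend on them. The definition of $F$ treats all elements of $K$ alike. Thus, given $|K|$, the vertex $w$ is as likely to be influential as any port, and
\begin{equation}\label{eq:influence}
\Pr\big[\,|H_g|\ge N^6\text{ and $w$ is influential}\,\big]\le\frac{40}{\theta N^6}=40\,\xi.
\end{equation}

Suppose that gadget $g$ is good, $o_g=*$, both $s_{g,k}\le\xi/100$, and $\|R_0-R_1\|>4\xi$. We claim that $w$ is influential. Let $z$ be a fresh sample with the law of $z_g$. By Markov's inequality, each of the events
\[
\|F(z)-R_0\|\le\xi\qquad\text{and}\qquad\|F(z\cup\{w\})-R_1\|\le\xi
\]
has probability at least $0.8\cdot0.99>0.79$. Since $0.79^2>0.62$, it follows that
\[
\Pr[\mathcal E\mid w\notin y,\ w\notin y']>0.62,\qquad
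\Pr[\mathcal E\mid w\notin y,\ w\in y']<0.38.
\]
One of these differs from $\Pr[\mathcal E]$ by more than $0.12$, and both conditions have probability at least $\theta$. By Pinsker's inequality the mutual information is at least $2\theta\cdot0.12^2>\theta/40$, as claimed.

By~\eqref{eq:spread} and~\eqref{eq:influence}, for every $g$,
\[
\Pr\big[\text{gadget $g$ is good},\ o_g=*,\ \|R_0-R_1\|>4\xi\big]\le240\,\xi.
\]
By Lemma~\ref{lem:good} and the Chernoff bound, except with probability $\Oh(N^{-6})$ at least $t/4$ gadgets are good and have $o_g=*$. Summing over $g$ gives $\Pr[\|R_0-R_1\|>4\xi]\le960\,\xi+\Oh(N^{-6})$. Hence $\E\|R_0-R_1\|=\Oh(\xi)$.
\end{proof}

We can now remove a round. The players sample the first round publicly. Each then chooses gadget edges that are consistent with it, and describes them with a short message.

\begin{lemma}\label{lem:elim}
Let $r\ge1$. If an $r$-round protocol of bandwidth $b$ publishes the components with error $\delta$ on $\mu^+$, then an $(r-1)$-round protocol of bandwidth $6b$ does so with error at most $\delta+1/N$ on $\mu$.
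\end{lemma}

\begin{proof}
By fixing its coins, assume that the given protocol is deterministic. Choose a layout and a uniformly random block with public coins. The input graph $G\sim\mu$ will be the core of this block, and $G(v)$ denotes the neighborhood of $v$ in it.

Let $W_v$ be the set of all edges with an endpoint in a gadget of $v$. Write $W$ and $\Pi$ for the tuples of all $W_v$ and $\Pi_v$ in the chosen block. Let $\Pi'$ be the tuple of all $\Pi_v$ in the other blocks, and let $S$ be the tuple of first messages of the sinks. Then $(\Pi,\Pi',S)$ determines the first round. Given $G$, a true instance can be sampled in four steps:
\begin{enumerate}
\item independently for each $v$, draw $\Pi_v$ from $P_{v,G(v)}$;
\item independently for each $v$, draw $W_v$ given $\Pi_v$ and $G(v)$;
\item draw $(\Pi',S)$ given $(G,W)$;
\item draw all edges of the other blocks given $(W,\Pi',S)$.
\end{enumerate}
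Step 4 does not need $G$, because the blocks are independent given the layout and the sinks see no core edges. We make three changes. The sampling aborts if it ever has to condition on a null event.

First, in step 3 we condition only on $\Pi$. The blocks are independent given $(\Pi,\Pi')$, and $S$ has at most $btm$ bits. By~\eqref{eq:chain}, on average over the chosen block,
\[
I(G,W;\Pi',S\mid\Pi)=I(G,W;S\mid\Pi,\Pi')\le btm/B\le N^{-4}.
\]
By~\eqref{eq:pinsker}, this changes the joint law by at most $N^{-2}$.

Second, we implement step 2 by rejection sampling. The views of the gadgets of $v$ are functions of $W_v$. Take a public sequence of independent samples of $W_v$ given these views. Player $v$ picks the first sample that, together with $G(v)$, produces the message $M_v$. This has the required law. Given the views and $G(v)$, a message of probability $a>0$ needs $1/a$ samples in expectation. So the expected index of the chosen sample is at most $2^b$. We abort if some player's index exceeds $N^3\,2^b$, which has probability at most $N^{-2}$.

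Third, in step 1 we use $P_{v,\emptyset}$. By Lemma~\ref{lem:opaque}, this changes the joint law by $\Oh(N^{-3})$.

Now $(\Pi,\Pi',S)$ is sampled with public coins alone. If $r=1$, it determines the output and no communication is needed. If $r\ge2$, each player $v$ knows the entire first round and all its own edges, so it can compute its second message. It broadcasts this message together with the index of $W_v$, using $2b+\lceil3\log N\rceil\le6b$ bits. After this round everyone knows $W$ and performs step 4 with public coins. The neighborhoods of all vertices other than the $N$ players are then public. Everyone can compute the messages of these vertices in round $2$ and in all later rounds, and the players run rounds $3,\dots,r$ unchanged.

The output is the published partition restricted to the core of the chosen block. Including collisions of identifiers, the error is at most $\delta+\Oh(N^{-2})\le\delta+1/N$.
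\end{proof}

\begin{theorem}\label{thm:lower}
Let $n$ be any sufficiently large integer, and let $b\ge\log n$ and $r\ge1$. Suppose that an $r$-round public-coin protocol of bandwidth $b$ computes the components, or a spanning forest, of every graph on $[n]$ with probability at least $2/3$. Then $b\ge2^{-\Oh(r)}\log^2n$. In particular, if $b\le\log^{2-\varepsilon}n$ for a fixed $\varepsilon>0$, then $r=\Omega(\log\log n)$.
\end{theorem}

\begin{proof}
After increasing $r$ by a constant, we may assume that the protocol publishes the components. If $400^r>\log n$, the claim follows from $b\ge\log n$. Otherwise let $N_0=\lfloor n^{400^{-r}}\rfloor\ge2$ and $N_{i+1}=N_i^{400}$. Then $\log N_0\ge400^{-r}(\log n)/2$ and $N_r\le n$. By simulating isolated vertices, we can run the protocol on graphs on $[N_r]$.

Suppose that $6^rb\le c_0\log^2N_0$. Since $b\ge\log n$, this forces $N_0$ to be large. Let $\mu_0$ be a single uniformly random edge on $[N_0]$, and let $\mu_{i+1}=\mu_i^+$. Apply Lemma~\ref{lem:elim} $r$ times, starting from $\mu_r$. Every bandwidth that occurs lies between $\log n$ and $c_0\log^2N_0$, so the assumptions of the lemma hold each time. We obtain a zero-round protocol whose error on $\mu_0$ is at most $1/3+\sum_i1/N_i<1/2$. But its output is independent of the input, so it is correct with probability at most $1/\binom{N_0}2$. This is a contradiction.

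Hence $b>c_0\,6^{-r}\log^2N_0\ge2^{-\Oh(r)}\log^2n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGM} K.~J. Ahn, S.~Guha and A.~McGregor. Analyzing graph structure via linear measurements. SODA 2012.

\bibitem{ASSWZ} A.~Andoni, Z.~Song, C.~Stein, Z.~Wang and P.~Zhong. Parallel graph connectivity in log diameter rounds. FOCS 2018.

\bibitem{AKZ} S.~Assadi, G.~Kol and Z.~Zhang. Rounds vs communication tradeoffs for maximal independent sets. FOCS 2022.

\bibitem{BEPS} L.~Barenboim, M.~Elkin, S.~Pettie and J.~Schneider. The locality of distributed symmetry breaking. J.~ACM 63(3), 2016.

\bibitem{Becker} F.~Becker, M.~Matamala, N.~Nisse, I.~Rapaport, K.~Suchan and I.~Todinca. Adding a referee to an interconnection network: what can(not) be computed in one round. IPDPS 2011.

\bibitem{BDELM} S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~Łącki and V.~Mirrokni. Near-optimal massively parallel graph connectivity. FOCS 2019.

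\bibitem{DKO} A.~Drucker, F.~Kuhn and R.~Oshman. On the power of the congested clique model. PODC 2014.

\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory 56(1), 2010.

\bibitem{HKTZZ} J.~Holm, V.~King, M.~Thorup, O.~Zamir and U.~Zwick. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. FOCS 2019.

\bibitem{JN} T.~Jurdziński and K.~Nowicki. MSF and connectivity in limited variants of the congested clique. arXiv:1703.02743, 2017.

\bibitem{JNmst} T.~Jurdziński and K.~Nowicki. MST in $O(1)$ rounds of congested clique. SODA 2018.

\bibitem{KKT} D.~R. Karger, P.~N. Klein and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. J.~ACM 42(2), 1995.

\bibitem{LMW} J.~Łącki, V.~Mirrokni and M.~Włodarczyk. Connected components at scale via local contractions. arXiv:1807.10727, 2018.

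\bibitem{MT} P.~Montealegre and I.~Todinca. Deterministic graph connectivity in the broadcast congested clique. arXiv:1602.04095, 2016.

\bibitem{NY} J.~Nelson and H.~Yu. Optimal lower bounds for distributed and streaming spanning forest computation. SODA 2019.

\bibitem{PP} S.~Pai and S.~V. Pemmaraju. Connectivity lower bounds in broadcast congested clique. arXiv:1905.09016, 2019.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, Springer, 2017.

\bibitem{RT} P.~Robinson and M.~M. Tan. Polynomial lower bounds for distributed graph sketching with tiny error: connectivity and spanning tree construction. arXiv:2609.05795, 2026.

\bibitem{Yu} H.~Yu. Tight distributed sketching lower bound for connectivity. SODA 2021.

\end{thebibliography}

\end{document}
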